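\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\E{{\rm E}}
\def\V{{\rm V}}
\def\tr{\mathop{\rm tr}}
\def\Sym{\mathop{\rm Sym}}
\def\av{\mathop{\rm av}}
\def\one{{\bf 1}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{+\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Estimating the Mean-Variance Frontier at the One-Asset Rate\\ under Heavy Tails and High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the optimal value of the mean-variance model, with short sales allowed, can be estimated from $n$ i.i.d.\ observations of $k$ assets. We assume only that the covariance matrix is nonsingular and that the $L_p$ norm of every centered portfolio return is at most $\kappa$ times its standard deviation, for known $p\in(2,4]$ and $\kappa\ge2$. Let $K=\kappa^{2p/(p-2)}$. We construct an estimator of the minimum variance with relative error $O((K/n)^{1-2/p})$ in probability. This is the optimal rate for the variance of a single asset, and it does not depend on $k$. The estimator attains it once $n\ge CKk$ if $3\le p\le4$, and once $n\ge CKk\log k$ if $2<p<3$. If $n\le cKk$, no estimator is accurate within any constant factor. Here $c$ and $C$ depend only on $p$. The rate extends to the whole efficient frontier when its asymptotic slope is bounded away from zero. When $n$ is of larger order than these thresholds, the estimator agrees to first order with an oracle that knows the optimal portfolio. Under conditions on the optimal return, this gives a normal limit for $k=o(n)$ with fourth moments, and a stable limit for $k$ up to $n/{\rm polylog}(n)$ with power-law tails.
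\end{abstract}

\section{Introduction}\label{sec:intro}

The efficient frontier of Markowitz (1952) tells an investor how much risk must be accepted for a given expected return. In practice it is estimated from data, usually by solving the model with the sample mean and the sample covariance matrix. Hu (2026) analyzed this sample approximation by writing the variance as the optimal value of an expectation. For a fixed number $k$ of assets and returns with fourth moments, he showed that the sample optimal value converges at the rate $n^{-1/2}$. His experiments display two effects outside this theory. With $50$ assets and $100$ observations, the sample optimal value is about a third of the true one. With $t$-distributed returns that have no fourth moment, the error is skewed and far from normal.

Both effects are typical of financial data, where $k$ is often comparable to $n$ and tail indices near three are commonly reported (Gabaix et al.\ 2003). This paper asks how much of the resulting error is unavoidable. We show that heavy tails determine the rate, whereas the dimension only determines the sample size at which the rate takes effect. Suppose that all standardized portfolio returns have $L_p$ norm at most $\kappa$, where $3\le p\le4$ and $\kappa\ge2$ are known. Then the number of observations needed to estimate the minimum variance with a small relative error $\varepsilon$ has the exact order
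\begin{equation}\label{complexity}
\kappa^{2p/(p-2)}\left(k+\varepsilon^{-p/(p-2)}\right).
\end{equation}
The costs of dimension and of accuracy add. For $2<p<3$ we prove the same lower bound, and an upper bound in which $k$ is replaced by $k\log(1/\varepsilon)$. We do not need independent factors, an elliptical law, sparsity or a bound on the condition number.

The bias of the sample frontier has been studied extensively. For normal returns its distribution is known (Kan and Smith 2008), and the sample minimum variance has relative bias $-k/n$. Bai et al.\ (2009) corrected the bias by random matrix methods in a model with independent factors. El Karoui (2010) treated elliptical returns and showed that the right correction depends on the distribution. Without such models, the main tool is a correction by higher-order U-statistics (Robins et al.\ 2008). Liu et al.\ (2017) and Kong and Valiant (2018) applied it to polynomial expansions of an inverse covariance matrix. The strongest result under moment conditions alone that we know of is due to Chang and Kuchibhotla (2026). They obtained asymptotically normal estimators of bilinear forms of the precision matrix under fourth moments when $k\log^2(en)=o(n)$. Our results remove the logarithms when $p=4$. More importantly, they reach every $p>2$, where these U-statistics may have infinite variance.

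The difficulty with $p<4$ is that large observations must be damped to control the variance, and the resulting bias need not vanish when $k$ is proportional to $n$. Our remedy is to give an observation of dyadic size $\ell$ the complex weight $z^\ell$. The weighted optimization problem is then analytic in $z$ on a disc of radius larger than one. On a smaller circle it can be estimated at the rate $n^{-1/2}$. Extrapolating from that circle to $z=1$ gives exactly the rate $n^{-(1-2/p)}$.

Several ingredients have precedents. Extrapolation of a noisy analytic function is classical, see Demanet and Townsend (2019), and three-circle arguments were used in statistics by Polyanskiy et al.\ (2017). Our extrapolation discards a tuple of observations when the product of their sizes is large, which resembles the hyperbolic truncation of basis indices in Robins et al.\ (2008). Our variance bound uses the smallness of crossing terms, as do the matrix inequalities of Tropp (2018) and Bandeira et al.\ (2023).

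Section \ref{sec:MV} introduces the model, states the main results and proves the lower bounds. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:err} analyzes its error. Section \ref{sec:alt} treats the three usual mean-variance models and derives limit laws. Section \ref{sec:con} concludes.

\section{Mean-Variance Model}\label{sec:MV}

Let $\xi\in\mathbb R^k$, $k\ge2$, be the vector of asset returns, with mean $\mu$ and covariance matrix $\Sigma$. Let $X=\{x:\one^\top x=1\}$. We consider
\begin{equation}\label{MV}
v(r)=\min_{x\in X}\left\{\V[x^\top\xi]:\ \E[x^\top\xi]\ge r\right\},
\end{equation}
and we observe i.i.d.\ copies $\xi_1,\ldots,\xi_n$ of $\xi$. Fix $p\in(2,4]$ and $\kappa\ge2$, and write $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

\begin{assumption}\label{ass}
$\Sigma$ is positive definite, and $\|x^\top(\xi-\mu)\|_p\le\kappa\,(x^\top\Sigma x)^{1/2}$ for all $x\in\mathbb R^k$.
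\end{assumption}

Throughout the paper we use the notation
\[
q=\frac p2,\qquad s=q-1,\qquad \beta=\frac sq=1-\frac2p,\qquad K=\kappa^{p/s},\qquad \varepsilon_n=\Big(\frac Kn\Big)^\beta=\kappa^2n^{-\beta},\qquad d=k+1 .
\]
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. They can be chosen uniformly for $p$ in a compact subset of $(2,4)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Hu (2026) used the identity $\V[x^\top\xi]=\min_t\E[(x^\top\xi-t)^2]$. We keep the auxiliary variable $t$ and minimize over $x$ first:
\[
Q(t)=\min_{x\in X}\E\left[(x^\top\xi-t)^2\right].
\]
Let $x_t$ be the minimizer. Let $v_0$ and $t_0$ be the variance and the mean of the minimum-variance portfolio. Let $S^2=\mu^\top\Sigma^{-1}\mu-(\one^\top\Sigma^{-1}\mu)^2/\one^\top\Sigma^{-1}\one$, so that $S\ge0$ is the asymptotic slope of the frontier in the plane of standard deviation and mean. Finally, define
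\[
\zeta=\begin{pmatrix}\xi\\1\end{pmatrix},\qquad M_0=\E[\zeta\zeta^\top],\qquad U=\begin{pmatrix}\one&0\\0&1\end{pmatrix}\in\mathbb R^{d\times2},\qquad G=U^\top M_0^{-1}U,\qquad y_t=\begin{pmatrix}1\\-t\end{pmatrix}.
\]

\begin{proposition}\label{pro:Q}
(i) $Q(t)=y_t^\top G^{-1}y_t$ and $(x_t^\top,-t)^\top=M_0^{-1}UG^{-1}y_t$.

(ii) $Q(t)=v_0+h(t-t_0)^2$, where $h=1/(1+S^2)$. If $S>0$, then $v(r)=v_0+\frac h{1-h}(r-t_0)_+^2$.
\end{proposition}
\noindent\textbf{Proof.} Part (i) is the solution of $\min\{u^\top M_0u:U^\top u=y_t\}$. If $S>0$, the smallest variance of a portfolio with mean $r$ is $v_0+(r-t_0)^2/S^2$ (Merton 1972). Adding $(r-t)^2$ and minimizing over $r$ gives (ii). If $S=0$, every portfolio has mean $t_0$. \hfill$\Box$

\medskip
Thus $Q$ determines the frontier. An estimate of $Q$ with uniform relative error $\varepsilon$ gives, in particular, an estimate of $v_0=\min_tQ(t)$ with relative error $\varepsilon$.

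\subsection{Upper Bounds}

An oracle who knows the optimal portfolios would estimate $Q(t)$ by
\[
Q_n^\circ(t)=\frac1n\sum_{i=1}^n(x_t^\top\xi_i-t)^2 .
\]
Our central result is that this oracle can be imitated. We assume that $n$ is even, discarding one observation otherwise.

\begin{theorem}\label{thm:oracle}
Suppose that Assumption \ref{ass} holds. Let $J$ be an integer with $2\le J\le\lceil\log(n/K)\rceil$, and set
\[
\gamma=Kd/n\quad\text{if }3\le p\le4,\qquad\qquad \gamma=KdJ/n\quad\text{if }2<p<3 .
\]
If $\gamma\le c$, then the estimator $\hat Q$ of Section \ref{sec:est}, which uses only the data and $(p,\kappa,J)$, satisfies
\[
\sup_t\frac{|\hat Q(t)-Q_n^\circ(t)|}{Q(t)}\le C\gamma^{s/16}\left(\varepsilon_n+e^{-J}\right)
\]
with probability at least $1-C\gamma^{s/16}$. Moreover, $\E\sup_t|Q_n^\circ(t)/Q(t)-1|\le C\varepsilon_n$.
\end{theorem}

The proof is given in Section \ref{sec:err}. The convergence rate follows directly.

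\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{ass} holds and $n\ge CKk$. There is an estimator depending only on the data and $(p,\kappa)$ such that, with probability at least $9/10$,
\[
\sup_t\left|\frac{\hat Q(t)}{Q(t)}-1\right|\le
\begin{cases}
C\varepsilon_n,&3\le p\le4,\\
C\varepsilon_n+\exp\{-cn/(Kk)\},&2<p<3.
\end{cases}
\]
In the second case the bound is $C\varepsilon_n$ if $n\ge CKk\log k$.
\end{theorem}
\noindent\textbf{Proof.} Take $J=\lceil\log(n/K)\rceil$ if $p\ge3$. If $p<3$, take the smaller of this number and $\lfloor c_0n/(Kd)\rfloor$, where $c_0$ is a small constant. Then $\gamma\le c_0$. Apply Theorem \ref{thm:oracle} and Markov's inequality, and note that $K/n\le\varepsilon_n$. \hfill$\Box$

\subsection{Lower Bounds}

Neither the rate nor the threshold $Kk$ can be improved. Part (i) below is a standard two-point argument, as in Devroye et al.\ (2016). Part (ii) rests on the impossibility of estimating a residual variance from too few normal observations with unknown covariance, a phenomenon found by Verzelen and Gassiat (2018) and Kong and Valiant (2018). We give direct proofs.

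\begin{theorem}\label{thm:lower}
Let $\hat v$ be any estimator of $v_0$.

(i) For some distribution satisfying Assumption \ref{ass}, $|\hat v/v_0-1|\ge\min\{1,\varepsilon_n\}/48$ with probability greater than $1/3$. This remains true if the minimum-variance portfolio is known.

(ii) If $n\le cKk$, then for every $D>1$ there is a distribution satisfying Assumption \ref{ass} under which $\hat v\notin[v_0/D,Dv_0]$ with probability greater than $1/3$.
\end{theorem}
\noindent\textbf{Proof.} (i) Let $\xi=y\one+(0,g^\top)^\top$, where $y$ is symmetric and $g\sim N(0,I_{k-1})$ is independent of $y$. The first asset is the minimum-variance portfolio, and $v_0=\E[y^2]$. Under the first distribution let $|y|=1$. Under the second let $|y|=b:=(\kappa/2)(4n)^{1/p}$ with probability $1/(4n)$, and $|y|=1$ otherwise. In both cases $\E[y^2]\ge1$ and $\|y\|_p^2\le1+\kappa^2/4$. The triangle and Cauchy--Schwarz inequalities give Assumption \ref{ass}, because $1+\kappa^2/4+\sqrt3\le\kappa^2$.

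Since $b^2\ge2$, the two values of $v_0$ are $1$ and $1+(b^2-1)/(4n)\ge1+\varepsilon_n/16$. No number has relative error below $\min\{1,\varepsilon_n\}/48$ for both. The two laws of the sample are within $1/4$ in total variation, so one of the two error probabilities is at least $3/8$.

(ii) Let $(y,w)$ be standard normal variables with joint normal law and correlation $\rho\in[0,1)$. Let $g\sim N(0,I_{k-2})$, and let $\iota$ be Bernoulli with mean $\pi=3^{1/s}/K<1$. Take $(y,w)$, $g$ and $\iota$ independent. For $\vartheta\in\mathbb R^{k-2}$ set
\[
\xi=\pi^{-1/2}\iota\left[y\one+(0,\ g^\top,\ \vartheta^\top g+w)^\top\right].
\]
Every standardized portfolio return has $p$-th absolute moment at most $3\pi^{-s}=\kappa^p$. Hence Assumption \ref{ass} holds, and $v_0=1-\rho^2$ for every $\vartheta$.

Draw $\vartheta$ from $N(0,b^2I)$, and condition on a set of $l\le k-2$ observations having $\iota=1$. The data consist of $l$ copies of $(y,g)$, whose law does not depend on $\rho$, and of the vector ${\bf g}\vartheta+{\bf w}$. Here ${\bf g}$ is an $l\times(k-2)$ matrix that has full row rank almost surely. Given the copies of $(y,g,w)$, this vector has the law $N({\bf w},b^2{\bf g}{\bf g}^\top)$, whose total variation distance from $N(0,b^2{\bf g}{\bf g}^\top)$ tends to zero as $b\to\infty$.

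The event $l\ge k-1$ has probability at most $n\pi/(k-1)\le1/4$. By dominated convergence, the mixtures with $\rho=0$ and with $1-\rho^2=D^{-3}$ are therefore within $0.3$ in total variation for large $b$. The two intervals $[v_0/D,Dv_0]$ are disjoint, so the error probability is at least $0.35$ for some $(\rho,\vartheta)$. \hfill$\Box$

\medskip
Let $n^*$ be the smallest sample size at which $v_0$ can be estimated with relative error $\varepsilon\le1/50$ and probability $2/3$ for all distributions satisfying Assumption \ref{ass}. Theorems \ref{thm:rate} and \ref{thm:lower} give
\[
cK\left(k+\varepsilon^{-1/\beta}\right)\le n^*\le
\begin{cases}
CK\left(k+\varepsilon^{-1/\beta}\right),&3\le p\le4,\\
CK\left(k\log(1/\varepsilon)+\varepsilon^{-1/\beta}\right),&2<p<3,
\end{cases}
\]
which proves (\ref{complexity}).

\section{Construction of the Estimator}\label{sec:est}

By Proposition \ref{pro:Q} it suffices to estimate the $2\times2$ matrix $G$. We use one half of the sample for preliminary estimates and the other half for the main estimate, and then exchange the halves. Set
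\[
\theta=\gamma^{s/8},\qquad T=K\gamma^{-1/2},\qquad\eta=(K/T)^s=\theta^4,\qquad\rho_-=2^{-(1-s)/2},\qquad\rho_+=2^s .
\]
The condition $\gamma\le c$ makes $\theta$ as small, and $n/K$ as large, as we need.

\subsection{Whitening}

We first estimate $M_0$ roughly, one direction at a time, in the manner of Catoni (2016). Let $\hat\phi(u)$ be the average of $\min\{(u^\top\zeta)^2,T\}$ over the first $\lfloor n/4\rfloor$ observations. Let $\tilde M$ be the first matrix, in a fixed enumeration of the rational positive definite matrices, for which
\[
\sup\{|\hat\phi(u)-1|:\ u^\top\tilde Mu=1\}<\theta .
\]
Take $\tilde M=I$ if there is none. Put $Z=\tilde M^{-1/2}\zeta$ and $M=\tilde M^{-1/2}M_0\tilde M^{-1/2}$.

\begin{lemma}\label{lem:white}
With probability at least $1-C\theta$, we have $\|M-I\|\le2\theta$.
\end{lemma}
\noindent\textbf{Proof.} Separating $u^\top\zeta$ into its mean and its centered part gives
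\begin{equation}\label{zeta}
\|u^\top\zeta\|_p\le\sqrt2\,\kappa\,(u^\top M_0u)^{1/2}.
\end{equation}
Let $\Delta=\sup\{|\hat\phi(u)-u^\top M_0u|:u^\top M_0u\le2\}$. On this set the truncation bias is at most $T^{-s}\E|u^\top\zeta|^p\le C\eta$. The function $\min\{y^2,T\}$ is $2\sqrt T$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) thus give $\E\Delta\le C(Td/n)^{1/2}+C\eta\le C\theta^2$. So $\Delta<\theta$ with probability at least $1-C\theta$.

On this event $M_0$ satisfies the inequality defining $\tilde M$, and by continuity so does a rational matrix. Let $u^\top\tilde Mu=1$. If $u^\top M_0u>2$, monotonicity of $\hat\phi$ along rays gives $\hat\phi(u)>2-\theta$, which is impossible. Hence $|u^\top M_0u-1|\le\Delta+\theta<2\theta$. \hfill$\Box$

\subsection{Complex Weights and Extrapolation}

Fix real unit vectors $a$ and $e$, which may depend on $\tilde M$. We estimate
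\begin{equation}\label{neumann}
e^\top M^{-1}a=\sum_{j\ge0}e^\top(I-M)^ja .
\end{equation}
Let $A_1,\ldots,A_J$ be real symmetric matrices, specified in Section \ref{sec:levels}, with
\begin{equation}\label{A}
A_i\succeq I/d,\qquad\tr A_i\le2 .
\end{equation}
For $y\in\mathbb R^d$ and $z\in\mathbb C$, define the level of $y$ and the associated matrices by
\begin{gather*}
\ell_i(y)=\min\{\ell\in\{0,1,\ldots\}:\ y^\top A_iy\le2^\ell T\},\\
Y_i(y)=z^{\ell_i(y)}yy^\top,\qquad B_i(z)=I-\E[Y_i(Z)] .
\end{gather*}
Put $b_0(z)=a$ and $b_j(z)=B_j(z)\cdots B_1(z)a$. Then $b_j(1)=(I-M)^ja$. Given a batch of whitened observations, let $\hat b_j(z)$ be the average of
\begin{equation}\label{ustat}
\left(I-Y_j(Z^{(j)})\right)\cdots\left(I-Y_1(Z^{(1)})\right)a
\end{equation}
over all ordered $j$-tuples $(Z^{(1)},\ldots,Z^{(j)})$ of observations with distinct indices. This is a polynomial in $z$ with real coefficients. It is unbiased for $b_j(z)$ if the batch is independent of $\tilde M,A_1,\ldots,A_j$.

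For $p<4$, let $L$ be the smallest integer with $2^{qL}\ge\eta n/T$. Note that $\eta n/T=\gamma^{q/2}n/K\ge d$. For $p=4$, let $L=\infty$. For a power series $f(z)=\sum_lf_lz^l$ write $\Pi f=\sum_{l\le L}f_l$. Using the second half of the sample as the batch, we estimate (\ref{neumann}) by
\begin{equation}\label{F}
\hat F(e,a)=e^\top a+e^\top\hat b_1(1)+\sum_{j=2}^J\Pi\big[e^\top\hat b_j\big].
\end{equation}

Let $\tilde G=U^\top\tilde M^{-1}U$ and $O=\tilde M^{-1/2}U\tilde G^{-1/2}$. The two columns of $O$ are orthonormal, and $G=\tilde G^{1/2}(O^\top M^{-1}O)\tilde G^{1/2}$. We estimate the four entries of $O^\top M^{-1}O$ by (\ref{F}), symmetrize, and substitute into this formula. We repeat the procedure with the halves exchanged and call the average of the two results $\hat G$. If $\hat G$ is not positive definite we replace it by $I$. The estimator is
\[
\hat Q(t)=y_t^\top\hat G^{-1}y_t .
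\]

\subsection{Choice of the Levels}\label{sec:levels}

If $p\ge3$ we take $A_i=I/d$, so that the level of an observation depends only on its length.

If $p<3$, our analysis also needs the $i$-th level to detect observations that are large in the unknown direction $b_{i-1}(z)$. We learn these directions successively. For a vector-valued power series $f$ with real coefficients, let
\[
H(f)=\sum_l\rho_-^{2l}f_lf_l^\top .
\]
Write $\av$ for the average over the circle $|z|=\rho_-$. By Parseval's identity, $y^\top H(f)y=\av|y^\top f(z)|^2$.

Let $R=\lceil2/s\rceil$. From the unused part of the first half form $R(J-1)$ disjoint batches of size $\lfloor n/(4RJ)\rfloor$. Set $A_1=I/d+aa^\top$. Given $A_1,\ldots,A_i$, compute the statistic $\hat b_i$ on $R$ fresh batches, call the results $\hat b_i^{(1)},\ldots,\hat b_i^{(R)}$, and set
\begin{equation}\label{learn}
A_{i+1}=\frac Id+\frac1R\sum_{l=1}^R\frac{H(\hat b_i^{(l)})}{\tr H(\hat b_i^{(l)})},
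\end{equation}
with $0/0=0$. Condition (\ref{A}) always holds.

\section{Error Analysis}\label{sec:err}

Until the proof of Theorem \ref{thm:oracle} we condition on a value of $\tilde M$ with $\|M-I\|\le2\theta$. By (\ref{zeta}) and Minkowski's inequality, $\|Z^\top AZ\|_q\le4\kappa^2\tr A$ for every Hermitian $A\succeq0$. H\"older's inequality then gives, for $u\in\mathbb C^d$,
\begin{equation}\label{holder}
\E\left[|Z^\top u|^2(Z^\top AZ)^s\right]\le16K^s(\tr A)^s|u|^2 .
\end{equation}
In Sections \ref{sec:outer} and \ref{sec:inner} the matrices $A_i$ are fixed and satisfy (\ref{A}). Write $W_i(y)=2^{\ell_i(y)}$. Then
\begin{equation}\label{W}
\frac{|y|^2}{Td}\le\frac{y^\top A_iy}T\le W_i(y)\le\max\left\{1,\frac{2y^\top A_iy}T\right\}.
\end{equation}
In expressions such as $(C\theta)^j$, the constant does not depend on $j$.

\subsection{Bias from the Outer Circle}\label{sec:outer}

For $|z|\le\rho_+$, (\ref{W}) gives $|z^{\ell_i(y)}-1|\le4(y^\top A_iy/T)^s$. By (\ref{holder}), $B_i$ is continuous on this disc and analytic inside it, and
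\[
\|B_i(z)-(I-M)\|\le C\eta,\qquad\|B_i(z)\|\le C\theta .
\]
Hence $|b_j(z)|\le(C\theta)^j$ and $|b_j(z)-b_j(1)|\le C\eta(C\theta)^{j-1}$. By Cauchy's inequality, the Taylor coefficients of $b_j$ satisfy
\begin{equation}\label{coef}
|b_{j,l}|\le(C\theta)^j\rho_+^{-l}\quad(l\ge0),\qquad|b_{j,l}|\le C\eta(C\theta)^{j-1}\rho_+^{-l}\quad(l\ge1).
\end{equation}
Since $\eta^{1/q}(T/n)^\beta=\varepsilon_n$, the choice of $L$ gives, for $p<4$,
\begin{equation}\label{balance}
\eta\rho_+^{-L}\le\varepsilon_n,\qquad(\eta T/n)^{1/2}\rho_-^{-L}\le\sqrt2\,\varepsilon_n .
\end{equation}
The first inequality and (\ref{coef}) bound the bias, which is zero for $p=4$:
\begin{equation}\label{bias}
\left|\Pi[e^\top b_j]-e^\top b_j(1)\right|\le C(C\theta)^{j-1}\varepsilon_n .
\end{equation}
The second inequality controls the amplification of noise. For $p<4$, the Cauchy--Schwarz inequality and Parseval's identity give $|\Pi f|^2\le C\rho_-^{-2L}\av|f|^2$. For $p=4$ we have $\rho_-=1$ and $\Pi f=f(1)$. Thus, for a random power series $f$ converging on $|z|<\rho_+$,
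\begin{equation}\label{extrap}
\sup_{|z|=\rho_-}\E|f(z)|^2\le\delta^2\,\frac{\eta T}n\quad\Longrightarrow\quad\|\Pi f\|_2\le C\delta\,\varepsilon_n .
\end{equation}

\subsection{Variance on the Inner Circle}\label{sec:inner}

Fix $z$ with $|z|=\rho_-$, so that $|z^{\ell_i}|^2=W_i^{s-1}$. For $u\in\mathbb C^d$ define the positive semidefinite matrix
\[
P_i(u)=\E\left[W_i(Z)^{s-1}|Z^\top u|^2ZZ^\top\right].
\]
By (\ref{holder}) and (\ref{W}),
\begin{equation}\label{direct}
\E|Y_i(Z)u|^2=\tr P_i(u)\le dT^{1-s}\,\E\left[|Z^\top u|^2(Z^\top A_iZ)^s\right]\le C\eta Td\,|u|^2 .
\end{equation}

For a function $g$ of $r$ independent copies of $Z$, let $\Sym g$ be its average over the permutations of the arguments, and put $N(g)^2=r!\,\E|\Sym g|^2$. The bound $N(g)^2\le r!\,\E|g|^2$ would cost a logarithm in the dimension. The next lemma avoids the factorial.

\begin{lemma}\label{lem:sym}
Let $g$ be a square-integrable $\mathbb C^d$-valued function of $r\ge0$ variables.

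(i) If $g_+=Y_i(y_{r+1})\,g(y_1,\ldots,y_r)$, then $N(g_+)^2\le C\left[\eta Td+r(Td)^{1-s/2}K^{s/2}\right]N(g)^2$.

(ii) If $\varphi$ is a $\mathbb C^d$-valued function of $l$ further variables and $\E|u^\top\varphi|^2\le\Gamma|u|^2$ for all $u\in\mathbb C^d$, then $N(g^\top\varphi)^2\le(r+l)^l\,\Gamma N(g)^2$.
\end{lemma}
\noindent\textbf{Proof.} (i) We drop the index $i$. Let $x$ and $y$ be independent copies of $Z$. We first show that every square-integrable $\mathbb C^d$-valued function $\psi$ satisfies
\begin{equation}\label{cross}
\E\left|\langle Y(x)\psi(y),Y(y)\psi(x)\rangle\right|\le C(Td)^{1-s/2}K^{s/2}\,\E|\psi(y)|^2 .
\end{equation}
The integrand equals $(W(x)W(y))^{(s-1)/2}\,|x^\top y|\,|x^\top\psi(y)|\,|y^\top\psi(x)|$. We have
\[
2|x^\top\psi(y)|\,|y^\top\psi(x)|\le\Big(\frac{W(x)}{W(y)}\Big)^{s/2}|x^\top\psi(y)|^2+\Big(\frac{W(y)}{W(x)}\Big)^{s/2}|y^\top\psi(x)|^2 .
\]
By symmetry, the left side of (\ref{cross}) is at most $\E[W(x)^{s-1/2}W(y)^{-1/2}|x^\top y|\,|x^\top\psi(y)|^2]$. For $y\ne0$ let $\bar y=y/|y|$. Then $|x^\top y|\le|y|\,|x|^{1-s}|x^\top\bar y|^s$. Bounding $|x|$ and $|y|$ by (\ref{W}), we arrive at
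\[
(Td)^{1-s/2}\,\E\left[W(x)^{s/2}|x^\top\bar y|^s|x^\top\psi(y)|^2\right].
\]
By (\ref{holder}) and (\ref{W}), for fixed $u$ and $\bar y$ we have $\E[W(x)^s|x^\top u|^2]\le C|u|^2$ and $\E[|x^\top\bar y|^{2s}|x^\top u|^2]\le CK^s|u|^2$. The Cauchy--Schwarz inequality in $x$ now gives (\ref{cross}).

Let $\bar g=\Sym g$, and let $y_{-l}$ denote all the variables except $y_l$. Then $\Sym g_+=(r+1)^{-1}\sum_lY(y_l)\bar g(y_{-l})$, and so
\[
N(g_+)^2=r!\left\{\E|Y(y_1)\bar g(y_{-1})|^2+r\,\E\langle Y(y_1)\bar g(y_{-1}),Y(y_2)\bar g(y_{-2})\rangle\right\}.
\]
Apply (\ref{direct}) to the first term. Apply (\ref{cross}) to the second, conditionally on $y_3,\ldots,y_{r+1}$, with $\psi=\bar g(\cdot,y_3,\ldots,y_{r+1})$.

(ii) We have $\Sym(g^\top\varphi)=\Sym(\bar g^\top\varphi)$, and $\Sym$ is a contraction in $L_2$. Hence $N(g^\top\varphi)^2\le(r+l)!\,\Gamma\,\E|\bar g|^2$. \hfill$\Box$

\medskip
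Let $m$ be the size of any batch on which (\ref{ustat}) is averaged. Then $m\ge2J$, $Td/m\le C\gamma^{1/2}$ and $K/m\le CJK/n$. Because $J\le\lceil\log(n/K)\rceil$, it follows that $J(K/m)^{s/2}\le C$. Therefore
\begin{equation}\label{step}
m^{-1}\left[\eta Td+J(Td)^{1-s/2}K^{s/2}\right]\le C\gamma^{1/4}\le C\theta^2 .
\end{equation}

Write $I-Y_i=B_i-(Y_i-\E Y_i)$ in (\ref{ustat}) and expand. This gives
\[
\hat b_j-b_j=\sum_{\emptyset\ne\mathcal I\subset\{1,\ldots,j\}}(-1)^{|\mathcal I|}D_{\mathcal I},
\]
where $D_{\mathcal I}$ is the U-statistic with the factor $Y_i-\E Y_i$ at the positions $i\in\mathcal I$ and $B_i$ elsewhere. Let $g_{\mathcal I}$ be its kernel with $Y_i$ in place of $Y_i-\E Y_i$. Centering each variable is an orthogonal projection that commutes with $\Sym$. The centered kernels on different sets of observations are orthogonal. With $r=|\mathcal I|$ we obtain
\begin{equation}\label{hoeff}
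\E|D_{\mathcal I}|^2\le\binom mr^{-1}\E|\Sym g_{\mathcal I}|^2\le(2/m)^rN(g_{\mathcal I})^2,
\end{equation}
and likewise for $u^\top D_{\mathcal I}$ and $u^\top g_{\mathcal I}$. Define
\[
\Gamma_i=\sup_{|z|=\rho_-}\|P_i(b_{i-1}(z))\| .
\]

\begin{lemma}\label{lem:var}
Let $|z|=\rho_-$, $|u|=1$ and $1\le j\le J$.

(i) $\E|\hat b_j|^2\le(C\theta^2)^j$.

(ii) $\E|u^\top(\hat b_j-b_j)|^2\le Cm^{-1}\sum_{i=1}^j(C\theta^2)^{j-i}\,\Gamma_i$.

(iii) If $p\ge3$ and $|\mathcal I|\ge2$, then $\E|u^\top D_{\mathcal I}|^2\le(C\theta^2)^{j-1}\eta T/m$.
\end{lemma}
\noindent\textbf{Proof.} (i) Build $g_{\mathcal I}$ from $a$, one factor at a time. Each factor multiplies the bound (\ref{hoeff}) by at most $C\theta^2$. For a factor $B_i$ this follows from $\|B_i\|\le C\theta$. For a factor $Y_i$ it follows from Lemma \ref{lem:sym}(i) and (\ref{step}). Now use the triangle inequality over the $2^j$ terms.

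(ii) Let $i=\min\mathcal I$ and $\varphi(y)=Y_i(y)b_{i-1}$. All factors equal their transposes. So $u^\top g_{\mathcal I}=g^\top\varphi$, where $g$ is built from $u$ by applying the factors at the positions $j,j-1,\ldots,i+1$. Each of these costs $C\theta^2$ as in (i). Lemma \ref{lem:sym}(ii) with $l=1$ gives
\[
\E|u^\top D_{\mathcal I}|^2\le2|\mathcal I|\,(C\theta^2)^{j-i}\,\Gamma_i/m .
\]
There are $2^{j-i}$ sets with minimum $i$, and each has at most $2^{j-i}$ elements. Sum the $L_2$ norms over these sets. Then sum over $i$, using the Cauchy--Schwarz inequality with weights $2^{i-j}$.

(iii) Here $s\ge1/2$. Let $\Omega$ be real symmetric with $\|\Omega\|_F=1$, so that $\|\,|\Omega Z|\,\|_p\le2\kappa$. By (\ref{W}) and H\"older's inequality, for $w\in\mathbb C^d$,
\[
\tr(\Omega P_i(w))\le(Td)^{1-s}\,\E\left[|Z^\top w|^2\,|\Omega Z|\,|Z|^{2s-1}\right]\le C(Td)^{1-s}K^sd^{s-1/2}|w|^2 .
\]
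Thus $\|P_i(w)\|_F\le C\eta T\sqrt d\,|w|^2$. Let $i<i'$ be the two smallest elements of $\mathcal I$. Put $B=B_{i'-1}\cdots B_{i+1}$ and $\varphi(x,y)=Y_{i'}(y)BY_i(x)b_{i-1}$. Then
\[
\E|w^\top\varphi|^2=\tr\left(P_{i'}(w)BP_i(b_{i-1})B^*\right)\le C\eta^2T^2d\,\|B\|^2|b_{i-1}|^2|w|^2 .
\]
Argue as in (ii), with $l=2$. The positions $i$ and $i'$ together cost $Cj^2\eta^2T^2d/m^2\le Cj^2\theta^2\eta T/m$. Each of the other $j-2$ positions costs $C\theta^2$. \hfill$\Box$

\subsection{The Learned Levels}

For $p<3$ we use part (ii) of Lemma \ref{lem:var}. The trace bound (\ref{direct}) for $\Gamma_i$ is too large by a factor $d$, and the choice (\ref{learn}) removes this factor.

\begin{lemma}\label{lem:learn}
If $2<p<3$, the matrices of Section \ref{sec:levels} give $\E\Gamma_i\le C\eta T(C\theta^2)^{i-1}$ for $1\le i\le J$.
\end{lemma}
\noindent\textbf{Proof.} Since $A_1\succeq aa^\top$, we have $W_1(y)^{s-1}(y^\top a)^2\le T^{1-s}|y^\top a|^{2s}$. By (\ref{holder}), $\Gamma_1\le C\eta T$.

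Let $\E_i$ denote expectation given $A_1,\ldots,A_i$. These matrices determine $b_i$ and $\Gamma_1,\ldots,\Gamma_i$. For a fixed $y\ne0$ put
\[
\omega(y)=\frac{y^\top H(b_i)y}{y^\top A_{i+1}y},
\]
and let $\omega(0)=0$. For each $l\le R$ we have $H(b_i)\preceq2H(\hat b_i^{(l)})+2H(\hat b_i^{(l)}-b_i)$. By (\ref{learn}), it follows that $\omega(y)\le2\min_l\Xi_l$, where
\[
\Xi_l=R\av|\hat b_i^{(l)}|^2+d\av|\bar y^\top(\hat b_i^{(l)}-b_i)|^2,\qquad\bar y=y/|y| .
\]
The $\Xi_l$ are conditionally independent. By Lemma \ref{lem:var}(i), (ii) and (\ref{step}), their conditional means are at most
\[
\pi_i=\tau^i+\sum_{j=1}^i\tau^{i+1-j}\frac{\Gamma_j}{\eta T},\qquad\text{where }\tau=C_1\theta^2
\]
and $C_1$ is a sufficiently large constant. By Markov's inequality, $\omega(y)>2\lambda\pi_i$ has conditional probability at most $\lambda^{-R}$ for $\lambda\ge1$. Let $\nu=(1-s)q/s$. Since $\nu\le1/s\le R/2$, we obtain
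\begin{equation}\label{omega}
\E_i[\omega(y)^\nu]\le2(2\pi_i)^\nu\qquad\text{for every }y .
\end{equation}

Let $u=\rho_-^lb_{i,l}$ for some $l\ge0$. Then $uu^\top\preceq H(b_i)$, so (\ref{W}) gives
\[
W_{i+1}(y)^{s-1}(y^\top u)^2\le T^{1-s}\omega(y)^{1-s}|y^\top u|^{2s}.
\]
Write $\E_Z$ for expectation over $Z$ alone. H\"older's inequality with exponents $q$ and $q/s$ yields
\[
\|P_{i+1}(u)\|\le4\kappa^2T^{1-s}\left(\E_Z\left[\omega(Z)^\nu|Z^\top u|^p\right]\right)^{s/q}.
\]
By Jensen's inequality, Fubini's theorem and (\ref{omega}), $\E_i\|P_{i+1}(u)\|\le C\eta T\pi_i^{1-s}|u|^{2s}$.

The map $u\mapsto\|P_{i+1}(u)\|^{1/2}$ is a seminorm, so $\Gamma_{i+1}^{1/2}\le\sum_l\|P_{i+1}(\rho_-^lb_{i,l})\|^{1/2}$. Minkowski's inequality and (\ref{coef}) now give
\[
\E_i\Gamma_{i+1}\le C\eta T\pi_i^{1-s}\Big(\sum_l|b_{i,l}|^s\Big)^2\le C\eta T\pi_i^{1-s}\tau^{is}\le C\eta T\pi_i .
\]
The numbers $\alpha_i=\E\Gamma_i/(\eta T\tau^{i-1})$ therefore satisfy $\alpha_1\le C$ and $\alpha_{i+1}\le C(1+\alpha_1+\cdots+\alpha_i)$. By induction $\alpha_i\le C(1+C)^{i-1}$. \hfill$\Box$

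\subsection{The Oracle Expansion}

Let $\hat M$ be the average of $ZZ^\top$ over the second half of the sample. The next result concerns an arbitrary bilinear form of $M^{-1}$ and does not use the portfolio structure.

\begin{proposition}\label{pro:F}
Under the conditions of Theorem \ref{thm:oracle}, and given $\tilde M$ with $\|M-I\|\le2\theta$,
\[
\E\left|\hat F(e,a)-e^\top M^{-1}a+e^\top M^{-1}(\hat M-M)M^{-1}a\right|\le C\theta\left(\varepsilon_n+e^{-J}\right).
\]
\end{proposition}
\noindent\textbf{Proof.} Let $\mathbb Df$ be the average of $f(Z)$ over the second half, minus $\E f(Z)$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$ for independent centered $X_i$ and $1\le q\le2$. It implies, for real vectors $u,w$ and any real function $\chi$ with $|\chi|\le1$,
\begin{equation}\label{vbe}
\left\|\mathbb D\left[\chi(Z)(Z^\top u)(Z^\top w)\right]\right\|_q\le C\varepsilon_n|u||w| .
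\end{equation}
We claim that for $2\le j\le J$,
\begin{equation}\label{noise}
\E\left|\Pi[e^\top(\hat b_j-b_j)]\right|\le(C\theta)^{j-1}\varepsilon_n .
\end{equation}
If $p<3$, the second half is independent of the $A_i$, and (\ref{noise}) follows from Lemma \ref{lem:var}(ii), Lemma \ref{lem:learn} and (\ref{extrap}).

If $p\ge3$, Lemma \ref{lem:var}(iii) and (\ref{extrap}) bound the terms with $|\mathcal I|\ge2$, of which there are fewer than $2^j$. For $\mathcal I=\{i\}$, let $u_l$ be the Taylor coefficients of $B_{i+1}(z)\cdots B_j(z)e$. As in (\ref{coef}), $|u_l|\le(C\theta)^{j-i}\rho_+^{-l}$. We have
\[
\Pi[e^\top D_{\{i\}}]=\sum_{l,l'\ge0}\mathbb D\left[1\{\ell_i(Z)+l+l'\le L\}(Z^\top u_l)(Z^\top b_{i-1,l'})\right].
\]
By (\ref{vbe}) and (\ref{coef}), its $L_q$ norm is at most $C(C\theta)^{j-1}\varepsilon_n$. This proves (\ref{noise}).

By (\ref{bias}) and (\ref{noise}), the terms $2\le j\le J$ of (\ref{F}) have total expected error at most $C\theta\varepsilon_n$. The terms $j>J$ of (\ref{neumann}) sum to at most $2(2\theta)^{J+1}\le C\theta e^{-J}$. The error of the term $j=1$ is $-e^\top(\hat M-M)a$. Since $\|M^{-1}-I\|\le4\theta$, (\ref{vbe}) shows that it differs from $-e^\top M^{-1}(\hat M-M)M^{-1}a$ by at most $C\theta\varepsilon_n$ in $L_q$. \hfill$\Box$

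\medskip
\noindent\textbf{Proof of Theorem \ref{thm:oracle}.} Let $\hat M_0$ be the average of $\zeta\zeta^\top$ over the whole sample. Set
\[
\mathcal E=U^\top M_0^{-1}(\hat M_0-M_0)M_0^{-1}U,\qquad\|B\|_G=\|G^{-1/2}BG^{-1/2}\|,\qquad\bar\varepsilon=\varepsilon_n+e^{-J}.
\]
By Proposition \ref{pro:Q}(i),
\begin{equation}\label{oracleid}
Q_n^\circ(t)=y_t^\top\left(G^{-1}+G^{-1}\mathcal EG^{-1}\right)y_t .
\end{equation}
Each column $u$ of $M_0^{-1}UG^{-1/2}$ satisfies $u^\top M_0u=1$. So (\ref{zeta}) and the von Bahr--Esseen inequality give $\E\|\mathcal E\|_G\le C\varepsilon_n$. This proves the last assertion of the theorem.

On the event of Lemma \ref{lem:white} we have $\tilde G\preceq2G$, and hence $\|\tilde G^{1/2}B\tilde G^{1/2}\|_G\le2\|B\|$. Moreover, $\tilde G^{1/2}O^\top M^{-1}(\hat M-M)M^{-1}O\tilde G^{1/2}$ is exactly $\mathcal E$ computed from the second half alone. Averaging over the two orders of the halves turns this term into $\mathcal E$. Lemma \ref{lem:white}, Proposition \ref{pro:F} and Markov's inequality show that, with probability at least $1-C\theta^{1/2}$,
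\[
\|\hat G-G+\mathcal E\|_G\le\theta^{1/2}\bar\varepsilon,\qquad\|\mathcal E\|_G\le\theta^{-1/2}\varepsilon_n .
\]
Note that $\varepsilon_n\le\gamma^\beta\le\theta^4$. Thus on this event $\|\hat G-G\|_G\le1/2$, no replacement of $\hat G$ takes place, and $\|\hat G-G\|_G^2\le C\theta^{1/2}\bar\varepsilon$. Since $\|(I+B)^{-1}-I+B\|\le2\|B\|^2$ for $\|B\|\le1/2$, we get
\[
\left\|G^{1/2}\left(\hat G^{-1}-G^{-1}-G^{-1}\mathcal EG^{-1}\right)G^{1/2}\right\|\le C\theta^{1/2}\bar\varepsilon .
\]
The theorem follows from (\ref{oracleid}), because $Q(t)=|G^{-1/2}y_t|^2$ and $\theta^{1/2}=\gamma^{s/16}$. \hfill$\Box$

\section{Alternative Models and Limit Laws}\label{sec:alt}

\subsection{The Three Mean-Variance Models}

Write $\hat Q(t)=\hat v_0+\hat h(t-\hat t_0)^2$. Following Proposition \ref{pro:Q}, we estimate the optimal value of Problem (\ref{MV}) by
\[
\hat v(r)=\hat v_0+\frac{\hat h}{1-\hat h}(r-\hat t_0)_+^2,
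\]
with $\hat v(r)=\hat v_0$ if $\hat h\ge1$. The Lagrange multiplier of the return constraint is $\lambda=v'(r)$. Put $t_r=\max\{r,t_0\}+\lambda/2$. We allow $r=-\infty$, which gives the minimum-variance problem, with $\lambda=0$.

\begin{proposition}\label{pro:front}
Suppose that $S\ge S_0>0$, and let $\delta=\sup_t|\hat Q(t)/Q(t)-1|$. There is $C_0$ depending only on $S_0$ such that, if $\delta\le1/C_0$, then for all $r$
\[
\left|\frac{\hat v(r)}{v(r)}-1\right|\le C_0\delta,\qquad\left|\hat v(r)-v(r)-\big(\hat Q(t_r)-Q(t_r)\big)\right|\le C_0\delta^2v(r).
\]
For $r=-\infty$ no condition on $S$ is needed.
\end{proposition}
\noindent\textbf{Proof.} Compare $\hat Q$ and $Q$ at their minima, at infinity and at $t_0\pm(v_0/h)^{1/2}$. This gives
\begin{equation}\label{param}
|\hat v_0/v_0-1|\le\delta,\qquad|\hat h/h-1|\le\delta,\qquad|\hat t_0-t_0|\le2\delta(v_0/h)^{1/2}.
\end{equation}
We have $t_r=t_0+(r-t_0)_+/(1-h)$, and $1-h$ is bounded below in terms of $S_0$. Hold $r$ and $t_r$ fixed, and view $v(r)$ and $Q(t_r)$ as functions of $(v_0,t_0,h)$. Both have locally Lipschitz gradients, and at the true parameters both gradients equal
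\[
\left(1,\ -\frac{2h(r-t_0)_+}{1-h},\ \frac{(r-t_0)_+^2}{(1-h)^2}\right).
\]
By (\ref{param}), both Taylor remainders are $O(\delta^2[v_0+h(r-t_0)_+^2])=O(\delta^2v(r))$. This proves the second inequality. The first follows since $Q(t_r)\le v(r)/(1-h)$. For $r=-\infty$, use (\ref{param}) and $\hat Q(t_0)-\hat v_0=\hat h(\hat t_0-t_0)^2$. \hfill$\Box$

\medskip
Hence the rate of Theorem \ref{thm:rate} holds simultaneously for all return thresholds when $S\ge S_0$. Hu (2026) also considered minimizing $\V[x^\top\xi]-w\E[x^\top\xi]$, and maximizing the mean subject to $\V[x^\top\xi]\le\sigma^2$. On $X$ their optimal values are $v_0-wt_0-w^2S^2/4$ and $t_0+S(\sigma^2-v_0)^{1/2}$. These are smooth functions of $(v_0,t_0,h)$, the second when $S>0$ and $\sigma^2>v_0$. So (\ref{param}) transfers the rate to both models, uniformly on compact sets of such parameters.

\subsection{Normal and Stable Limits}

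We now let $k$, $r$ and the distribution of $\xi$ depend on $n$, and take $J=\lceil\log(n/K)\rceil$. Let $x^*$ solve Problem (\ref{MV}), and define
\[
\Psi=\frac{\left(x^{*\top}(\xi-\mu)\right)^2-\lambda\,x^{*\top}(\xi-\mu)}{v(r)} .
\]
Then $\E\Psi=1$, and $v(r)^2\,\V[\Psi]$ is the asymptotic variance in Theorem 1 of Hu (2026).

\begin{corollary}\label{cor}
Suppose that the law of $\Psi$ does not depend on $n$, and that either $S\ge S_0>0$ or $r=-\infty$.

(i) If Assumption \ref{ass} holds with $p=4$ and a fixed $\kappa$, and $k=o(n)$, then
\[
\sqrt n\left(\hat v(r)/v(r)-1\right)\Rightarrow N(0,\V[\Psi]).
\]

(ii) Fix $\alpha\in(2,4)$, $\kappa_0\ge2$ and $b>0$. Suppose that $\Sigma$ is positive definite, that
\[
\Pr\left\{|x^\top(\xi-\mu)|>y\,(x^\top\Sigma x)^{1/2}\right\}\le(\kappa_0/y)^\alpha\qquad\text{for all $x$ and $y>0$},
\]
and that $\Pr\{\Psi>y\}\sim by^{-\alpha/2}$ as $y\to\infty$. Use the estimator with $p=\alpha-1/\log n$ and $\kappa^p=\alpha\kappa_0^p\log n$. There is a constant $C_\alpha$ such that, if $k\le n/(\log n)^{C_\alpha}$, then
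\[
n^{1-2/\alpha}\left(\hat v(r)/v(r)-1\right)\Rightarrow\mathcal S,\qquad\log\E e^{{\rm i}u\mathcal S}=\frac{\alpha b}2\int_0^\infty\frac{e^{{\rm i}uy}-1-{\rm i}uy}{y^{1+\alpha/2}}\,dy .
\]
\end{corollary}
\noindent\textbf{Proof.} The minimization in the proof of Proposition \ref{pro:Q} shows that $x_{t_r}=x^*$. Also $(x^{*\top}\xi-t_r)^2=v(r)\Psi+\lambda^2/4$. When $\gamma\to0$, Theorem \ref{thm:oracle} and Proposition \ref{pro:front} therefore give
\[
\frac{\hat v(r)}{v(r)}-1=\frac1n\sum_{i=1}^n(\Psi_i-1)+O_P\left(\gamma^{s/16}\varepsilon_n\right),
\]
where the $\Psi_i$ are i.i.d.\ copies of $\Psi$. Part (i) follows from the central limit theorem.

In (ii), integrating the tail bound verifies Assumption \ref{ass}. Moreover, $\varepsilon_n=O(n^{2/\alpha-1}\log n)$, and $K$ and $J$ are bounded by powers of $\log n$. For large $n$, $p$ stays in a compact subset of $(2,4)$. The remainder is thus $o_P(n^{2/\alpha-1})$ when $C_\alpha$ is large. Since $\Psi$ is bounded below, the classical stable limit theorem (Feller 1971, Section XVII.5) completes the proof. \hfill$\Box$

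\medskip
As an illustration, consider the returns in the experiments of Hu (2026), which are linear in independent $t$-distributed factors. By Khintchine's and Minkowski's inequalities, Assumption \ref{ass} holds with $\kappa$ equal to twice the $L_p$ norm of a standardized factor, whatever $k$ and $\Sigma$ are. With five degrees of freedom, Theorem \ref{thm:rate} gives the error $O(n^{-1/2})$ for $k\le cn$. With three degrees of freedom, the choice $p=3-1/\log n$ gives the error $O(n^{-1/3}\log^{2/3}n)$ for $k\le cn/\log^3n$. The same bounds hold for multivariate $t$ returns, whose assets share a common shock. In that case all standardized portfolio returns have the same law. With three degrees of freedom, Corollary \ref{cor}(ii) then gives a right-skewed $3/2$-stable limit for the estimated minimum variance.

\section{Conclusion}\label{sec:con}

Under a bound on the $p$-th moments of standardized portfolio returns, the minimum variance of a large market can be estimated at the same rate as the variance of one asset. The same holds for the whole frontier when its asymptotic slope is bounded away from zero. For $3\le p\le4$ this requires only a sample size proportional to the number of assets, and the sample complexity is determined up to constants in all of $k$, $\kappa$ and $\varepsilon$.

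Some questions remain. For $2<p<3$ our upper and lower bounds differ by a factor $\log(1/\varepsilon)$ in the dimension term, and we do not know whether it is necessary. The estimator uses $p$ and $\kappa$, and we make no claim about its computational cost or the size of the constants. Finally, the method relies on the analytic dependence of $Q$ on the second moments, so it does not cover inequality constraints on the portfolio weights.

\section*{References}
\begin{hangref}
\item Bai, Z., H. Liu, W.-K. Wong. 2009. Enhancement of the applicability of Markowitz's portfolio optimization by utilizing random matrix theory. {\it Mathematical Finance}, {\bf 19}(4) 639-667.

\item Bandeira, A. S., M. T. Boedihardjo, R. van Handel. 2023. Matrix concentration inequalities and free probability. {\it Inventiones Mathematicae}, {\bf 234} 419-487.

\item Catoni, O. 2016. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

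\item Chang, W., A. K. Kuchibhotla. 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\item Demanet, L., A. Townsend. 2019. Stable extrapolation of analytic functions. {\it Foundations of Computational Mathematics}, {\bf 19} 297-331.

\item Devroye, L., M. Lerasle, G. Lugosi, R. I. Oliveira. 2016. Sub-Gaussian mean estimators. {\it The Annals of Statistics}, {\bf 44}(6) 2695-2725.

\item El Karoui, N. 2010. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. {\it The Annals of Statistics}, {\bf 38}(6) 3487-3566.

\item Feller, W. 1971. {\it An Introduction to Probability Theory and Its Applications}, Volume II, Second Edition. Wiley, New York.

\item Gabaix, X., P. Gopikrishnan, V. Plerou, H. E. Stanley. 2003. A theory of power-law distributions in financial market fluctuations. {\it Nature}, {\bf 423} 267-270.

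\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Kan, R., D. R. Smith. 2008. The distribution of the sample minimum-variance frontier. {\it Management Science}, {\bf 54}(7) 1364-1380.

\item Kong, W., G. Valiant. 2018. Estimating learnability in the sublinear data regime. {\it Advances in Neural Information Processing Systems}, {\bf 31}.

\item Ledoux, M., M. Talagrand. 1991. {\it Probability in Banach Spaces}. Springer, Berlin.

\item Liu, L., R. Mukherjee, W. K. Newey, J. M. Robins. 2017. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Merton, R. C. 1972. An analytic derivation of the efficient portfolio frontier. {\it Journal of Financial and Quantitative Analysis}, {\bf 7}(4) 1851-1872.

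\item Polyanskiy, Y., A. T. Suresh, Y. Wu. 2017. Sample complexity of population recovery. {\it Proceedings of the 2017 Conference on Learning Theory}.

\item Robins, J., L. Li, E. Tchetgen Tchetgen, A. van der Vaart. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. {\it Probability and Statistics: Essays in Honor of David A. Freedman}, 335-421. Institute of Mathematical Statistics.

\item Tropp, J. A. 2018. Second-order matrix concentration inequalities. {\it Applied and Computational Harmonic Analysis}, {\bf 44}(3) 700-736.

\item Verzelen, N., E. Gassiat. 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}(4B) 3683-3710.

\item von Bahr, B., C.-G. Esseen. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it The Annals of Mathematical Statistics}, {\bf 36}(1) 299-303.
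\end{hangref}

\end{document}
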